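# COMPETITIVE LIMITS OF NONRANDOMIZED INVESTMENT

Claude

*Autonomous unpublished manuscript*

Two investors each divide one unit of capital among $m$ stocks, for one period and without short sales. The returns are nonnegative and their joint distribution is known. Bell and Cover (1980) showed that the log optimal portfolio is beaten by a factor $c$ with probability at most $1/c$, and that no nonrandomized strategy does better against an opponent who may make fair side gambles. We find the exact bound when the opponent can buy only the stocks. For $c\ge1$, the minimax probability that a nonrandomized portfolio is beaten by a factor exceeding $c$ is, in the worst market, *the largest value below $1/c$ of an $m\times m$ matrix game with entries 0 and 1*.

The improvement on $1/c$ is thus always positive, and its size depends on the arithmetic of $c$. As $m\to\infty$ it is $m^{-(1/2+o(1))m}$ for each rational $c>1$, and $m^{-(1+o(1))m}$ for almost every $c>1$. These rates follow from a construction: for large $m$, every fraction in a fixed compact subinterval of $(0,1)$ with denominator at most $m^{m/2}/5^m$ is the value of such a game.

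## 1. Introduction.

A *market* of $m$ stocks is a random vector $X=(X_1,\dots,X_m)'\ge0$ with known distribution. A *portfolio* is a point of the simplex $\Delta=\{b\ge0:\sum b_i=1\}$, and it returns $b'X$. Let $b^*$ be the portfolio of Kelly (1956) and Breiman (1961), which maximizes $E\ln b'X$. When this maximum is finite, Corollary 2 of Bell and Cover (1980) gives

$$P(a'X\ge c\,b^{*\prime}X)\le 1/c,\qquad a\in\Delta,\ c>0. \tag{1}$$

Can some other portfolio do better? Remark 1 of that paper answers no, because the opponent there may make any fair side gamble. He can copy our portfolio and stake it on a bet paying $c$ for 1. This argument makes no use of the stocks. Moreover, Bell and Cover end by declining to recommend their own side gamble in practice. We ask what can be guaranteed when neither investor gambles on the side. We announce a portfolio $b$, and the opponent answers with any portfolio $a$.

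Call a two-person zero-sum game *win–lose* if its matrix has entries 0 and 1. Let $V_m$ be the finite set of values of $m\times m$ win–lose games, and put

$$v_m(c)=\max\{v\in V_m: v<1/c\},\qquad c\ge1. \tag{2}$$

We shall prove that

$$\max_{\text{markets}}\ \min_{b\in\Delta}\ \sup_{a\in\Delta}\ P(a'X>c\,b'X)=v_m(c). \tag{3}$$

We then show that $V_m$, away from 0 and 1, contains all fractions up to nearly the largest denominator that Hadamard's inequality permits. This determines the rate at which $v_m(c)$ approaches $1/c$, for rational $c$ and for almost every $c$. The version of (3) with a weak inequality is solved as well.

Two bounds on the left side of (3) were known. The first is (1). It has been extended to convex families of returns by Bell and Cover (1988) and to statistical betting by Ramdas (2026), always with the constant $1/c$. A counterpart in budget division is the core property of the Nash product (Fain, Goel and Munagala (2016)). The second bound is $1-1/m$, from the centerpoint theorem of Rado (1946) or the voting theorem of Greenberg (1979). It is sharp at $c=1$. The first bound ignores $m$ and the second ignores $c$. We know of no earlier determination of the joint dependence.

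Our upper bound starts from Greenberg's combination of a fixed point theorem with Carathéodory's theorem. The new step is to extract a win–lose game from the fixed point. Our lower bound resembles the analysis of sequential vote buying, where fractional covering measures the second mover's advantage (Le Breton and Zaporozhets (2010)).

The reciprocals of the positive elements of $V_m$ are the fractional covering numbers of hypergraphs on $m$ vertices. Such numbers were studied by Chung, Füredi, Garey and Graham (1988); see Xu and Zhu (2026) for denominators of the related fractional chromatic numbers. The closest work to our construction is Hansen, Ibsen-Jensen, Podolskii and Tsigaridas (2013), who turn the ill-conditioned matrices of Alon and Vũ (1997) into games. The proof of their Proposition 19 gives an element of $V_m$ different from $\frac12$ and within $m^{-(1/2-o(1))m}$ of it. We use the same matrices to realize any prescribed fraction in the range stated above.

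Elementary facts about $V_m$ are collected in §2. Equation (3) is proved in §3, and the construction is given in §4.

## 2. A digression on win–lose games.

The row player maximizes. We write $\mathbf 1$ for a vector of ones, $\mathbf 1_S$ for the indicator vector of a set $S$, $e_i$ for a unit vector, and $z(S)=\sum_{i\in S}z_i$.

We use the following theorem of Shapley and Snow (1950). A matrix game of value $v\ne0$ has a nonsingular square submatrix $D$ such that $v\mathbf 1'D^{-1}$ and $vD^{-1}\mathbf 1$, extended by zeros, are optimal strategies.

**LEMMA 1.**

(i) *A finite win–lose game with at most $m$ columns, and any number of rows, has its value in $V_m$. In particular, $V_m\subseteq V_{m+1}$.*

(ii) *If $v\in V_m$, then $1-v\in V_m$ and $v/(1+v)\in V_{m+1}$.*

(iii) *If $v\in V_m$ and $v>0$, there is a nonsingular 0–1 matrix $D$ of order at most $m$ such that $x=D^{-1}\mathbf 1$ has entries in $[0,1]$ and $\sum x_j=1/v$. Hence $v\ge1/m$, the number $|\det D|/v$ is an integer, and $v$ is a fraction with denominator at most $m^{m/2+1}$.*

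**PROOF.** Clearly $0\in V_m$. For a game as in (i) with value $v>0$, the Shapley–Snow submatrix $D$ has order at most $m$, and it too has value $v$. Repeating rows and columns makes it $m\times m$. This proves (i).

The vector $x=D^{-1}\mathbf 1$ is nonnegative and sums to $1/v$. Every column of $D$ contains a 1, so $Dx=\mathbf 1$ forces $x_j\le1$. Cramer's rule shows that $|\det D|/v$ is an integer, and Hadamard's inequality bounds it by $m^{m/2}\cdot m$. This proves (iii).

For (ii), if $A$ has value $v$, then $\mathbf 1\mathbf 1'-A'$ has value $1-v$. The block diagonal matrix with blocks $A$ and $(1)$ has value $v/(1+v)$. ∎

The identity matrix has value $1/m$. It follows that $v_m(1)=1-1/m$, and that $v_m(c)=0$ exactly when $c\ge m$.

The next lemma lets us construct a game without writing down its matrix.

**LEMMA 2.** *Suppose that $m$ items have nonnegative weights, not all zero. If some random set of items has constant total weight and contains each item with probability $v$, then $v\in V_m$.*

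**PROOF.** Scale the weights to sum to 1. Taking expectations shows that the constant weight is $v$. Form the incidence matrix whose columns are the items and whose rows are the sets of positive probability. The random set guarantees the row player $v$. The weights, used as a mixed strategy, hold him to $v$. Apply Lemma 1(i). ∎

## 3. The investment game without side gambles.

A *horse race* is a market in which $X=e_i$ with probability $\pi_i$. Its log optimal portfolio is $\pi$.

**THEOREM 1.** *Let $c\ge1$.*

(a) *In every market of $m$ stocks there is a portfolio $b$ such that $P(a'X>c\,b'X)\le v_m(c)$ for all $a\in\Delta$.*

(b) *There is a race of $m$ horses in which every portfolio $b$ has an answer $a\in\Delta$ with $P(a'X>c\,b'X)\ge v_m(c)$.*

**PROOF.** Write $v=v_m(c)$.

(a) For $a\in\Delta$, let

$$O_a=\{b\in\Delta: P(a'X>c\,b'X)>v\}.$$

By Fatou's lemma the probability is lower semicontinuous in $b$, so $O_a$ is open in $\Delta$. If (a) fails, these sets cover $\Delta$. Choose a finite subcover $\{O_{a_j}\}$ and a continuous partition of unity $\{\psi_j\}$, with $\psi_j$ vanishing outside $O_{a_j}$.

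By Brouwer's theorem, the map $b\mapsto\sum_j\psi_j(b)a_j$ has a fixed point $b$. This point is in the convex hull of those $a_j$ for which $b\in O_{a_j}$. Since $\Delta$ has dimension $m-1$, Carathéodory's theorem gives, after renumbering, an $n\le m$ and a probability vector $\lambda$ such that

$$b=\sum_{j=1}^n\lambda_ja_j,\qquad P(a_j'X>c\,b'X)>v,\quad j=1,\dots,n. \tag{4}$$

For $x\ge0$, let $I(x)=\{j\le n:a_j'x>c\,b'x\}$. If $\lambda(I(x))>0$, then

$$b'x\ \ge\sum_{j\in I(x)}\lambda_ja_j'x\ >\ c\,\lambda(I(x))\,b'x.$$

This forces $b'x>0$, and we may divide by it. Thus in all cases

$$\lambda(I(x))<1/c. \tag{5}$$

Now form a win–lose game. Its columns are $1,\dots,n$, its rows are the sets taken by $I(X)$ with positive probability, and the entry at $(I,j)$ is 1 when $j\in I$. By (4), the distribution of $I(X)$ earns more than $v$ against every column. By (5), the strategy $\lambda$ holds every row below $1/c$. The game is finite, so its value lies strictly between $v$ and $1/c$. By Lemma 1(i) this value is in $V_m$, contradicting (2).

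(b) Let $A$ be an $m\times m$ win–lose game of value $v$, and let the winning probabilities $\pi$ be an optimal row strategy. Any portfolio $b$ may also be regarded as a row strategy, so some column $j$ holds it to at most $v$. For $S=\{i:A_{ij}=1\}$ we have $b(S)\le v\le\pi(S)$. Since $cv<1$, the vector with entries

$$a_i=c\,b_iA_{ij}+\frac{1-c\,b(S)}m \tag{6}$$

is a portfolio, and $a_i>cb_i$ for every $i\in S$. Hence $P(a'X>c\,b'X)\ge\pi(S)\ge v$. ∎

By averaging, (a) also holds against an opponent who draws $a$ from $\Delta$ at random, independently of $X$. The zero returns in (b) are inessential. The margin in (6) is at least $(1-cv)/m$, so the proof also applies to $X+\epsilon\mathbf 1$ for small $\epsilon>0$.

Inequality (1) counts a ratio of exactly $c$ as a defeat. The answer then changes only when $1/c\in V_m$.

**COROLLARY 1.** *For $c>1$, and with the maximum taken over markets of $m$ stocks satisfying $P(X=0)=0$,*

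$$\max_{\text{markets}}\ \inf_{b}\ \sup_{a}\ P(a'X\ge c\,b'X)=\max\{v\in V_m:v\le1/c\}.$$

**PROOF.** Call the right side $u$. Applied to a game of value $u$, formula (6) gives a portfolio with $a_i\ge cb_i$ on $S$. This proves the lower bound.

Since $V_m$ is finite, $u=v_m((1-\epsilon)c)$ for small $\epsilon>0$. Take $b$ from Theorem 1(a) for the factor $(1-\epsilon)c$, and let $\tilde b=(1-\epsilon)b+\epsilon\mathbf 1/m$. When $X\ne0$, the inequality $a'X\ge c\,\tilde b'X$ implies $a'X>(1-\epsilon)c\,b'X$. The latter event has probability at most $u$. ∎

**REMARK 1.** The log optimal portfolio does not attain (3). In a race of two horses with $\pi_1=1/c-\epsilon$, the answer $e_1$ beats it by a factor exceeding $c$ with probability $1/c-\epsilon$.

**REMARK 2.** The portfolio in Theorem 1 must be allowed to depend on $c$. In a horse race, any $b\ne\pi$ has $b_i<\pi_i$ for some $i$. Choose $\tilde c$ with $b_i<1/\tilde c<\pi_i$. Then $e_i$ beats $b$ by a factor exceeding $\tilde c$ with probability $\pi_i>1/\tilde c$. So in the race of Remark 1, a portfolio that improves on $b^*$ at the factor $c$ violates the bound (1) at another factor.

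**REMARK 3.** The proof of (a) applies to any random return that is a nonnegative, continuous, concave function on a compact convex set of dimension $m-1$. Reading outcomes as voters and returns as utilities, we obtain a sharp voting theorem. Some alternative cannot be improved by a factor exceeding $c$ for more than a fraction $v_m(c)$ of the voters at once. The case $c=1$ is Greenberg's bound for these utilities.

## 4. The size of the improvement.

Theorem 1 reduces the comparison with (1) to the spacing of $V_m$. Lemma 1(iii) limits the denominators to $m^{m/2+1}$. We now prove a near converse. The construction requires a way of making exact change while using every coin equally often.

**LEMMA 3.** *Let $v\in[\frac13,\frac23]$, let $T=2^J$, and let $s$ be an integer in $[20T,21T]$. There is a purse of at most $7J+21$ coins, with positive integer denominations totaling $s$, having the following property. Any integer random variable $\xi$ with $E\xi=vs$ and $|\xi-vs|\le2T$ can be paid exactly from the purse, by a randomized rule that uses each coin with overall probability $v$.*

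**PROOF.** The purse has $N_j$ coins of denomination $2^j$, $0\le j\le J$. For $j=0,\dots,J-1$ in turn, choose $N_j\in\{6,7\}$ so that $s-\sum_{i\le j}N_i2^i$ is divisible by $2^{j+1}$. The remainder determines $N_J$, and $13\le N_J\le21$.

We pay with $n_j$ coins of denomination $2^j$. For $j=0,\dots,J-1$ in turn, require that $\xi-\sum_{i\le j}n_i2^i$ be divisible by $2^{j+1}$. This fixes the parity of $n_j$. Let $f$ be the largest integer of that parity not exceeding $vN_j$, and choose $n_j\in\{f,f+2\}$ with conditional mean $vN_j$. Then $|n_j-vN_j|\le2$. Both $vN_j$ and $(1-v)N_j$ are at least 2, so $0\le n_j\le N_j$.

Finally, let $n_J=(\xi-\sum_{j<J}n_j2^j)/T$. This is an integer with mean $vN_J$, and it differs from its mean by at most $(2T+2T)/T=4$. Since $N_J\ge13$, we have $0\le n_J\le N_J$. Within each denomination, select the $n_j$ coins uniformly at random. ∎

Let $\chi(n)$ be the largest absolute value of an entry in the inverse of a nonsingular $n\times n$ matrix of zeros and ones. Alon and Vũ (1997) proved that

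$$\chi(n)\ge n^{n/2}\,2^{-(2+o(1))n}. \tag{7}$$

(See also Hansen et al. (2013, Theorem 16).) Put $Q_m=\lfloor m^{m/2}/5^m\rfloor$.

**THEOREM 2.** *Fix $\delta>0$. For all sufficiently large $m$, every fraction in $[\delta,1-\delta]$ with denominator at most $Q_m$ belongs to $V_m$.*

**PROOF.** First let $v=p/q\in[\frac13,\frac23]$, with $q\le\chi(n)$. We shall satisfy Lemma 2 with $n+O(\ln^2n)$ items. There will be $k=n+2$ main items, whose weights depend only on $n$, and $O(\ln n)$ purses, which carry the dependence on $p$ and $q$.

*Step 1. The main weights.* Let $A$ attain $\chi(n)$ in column $j$ of its inverse, and put $B=[A\ \ e_j]$. The kernel of $B$ is spanned by $(A^{-1}e_j,-1)$. Consider the $(k-1)\times k$ matrix

$$M=\begin{pmatrix}\mathbf 1'&1\\ \mathbf 1\mathbf 1'-2B&\mathbf 1\end{pmatrix}.$$

Its entries are $\pm1$, and $M(u,w)=0$ exactly when $Bu=0$ and $w=-\sum u_i$. Its kernel is therefore spanned by one integer vector $z$, whose entries may be taken to have greatest common divisor 1. Here $z_{n+1}\ne0$, and some entry has absolute value $\chi(n)|z_{n+1}|$.

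Change the signs of columns of $M$ so that $z\ge0$. Then $Z=\sum z_i\ge\chi(n)\ge q$. Write row $j$ of $M$ as $(2\cdot\mathbf 1_{P_j}-\mathbf 1)'$. The equation $Mz=0$ says that

$$z(P_j)=Z/2,\qquad j=1,\dots,k-1. \tag{8}$$

For every integer $N$ there is an integer vector $G_N$ such that

$$G_N'z=N,\qquad G_N=(N/Z)\mathbf 1+M'\eta,\qquad\max_j|\eta_j|\le\tfrac12. \tag{9}$$

Indeed, the first equation has an integer solution because the greatest common divisor is 1. Its difference from $(N/Z)\mathbf 1$ is orthogonal to $z$, and so is a real combination of the rows of $M$. Subtracting the nearest integer multiples of these rows gives (9). Each entry of $G_N$ is within $k/2$ of $N/Z$.

*Step 2. Encoding the fraction.* Let $2^L$ be the least power of 2 exceeding $2k$, and let $T=2^J$ be the least power of 2 that is at least $30k$. Put

$$r=2L,\qquad\mu=20T,\qquad H=T+(r+1)\mu.$$

Note that $2^L\le4k$ and $r\le T$. Since $q\le Z$, there is an integer $t$ with $H+k\le tq/Z<H+k+1$. Let $h=\lfloor tp/Z\rfloor-k$.

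The vectors $G_{tq}-H\mathbf 1$ and $G_{tp}-h\mathbf 1$ have integer entries in $[0,2k]$. Expanding each in $L$ binary digits gives sets $S_1,\dots,S_r\subseteq\{1,\dots,k\}$ with

$$G_{tq}=H\mathbf 1+\sum_{l=1}^r\alpha_l\mathbf 1_{S_l},\qquad G_{tp}=h\mathbf 1+\sum_{l=1}^r\beta_l\mathbf 1_{S_l}. \tag{10}$$

Here $\alpha_l=\beta_{L+l}=2^{l-1}$ and $\beta_l=\alpha_{L+l}=0$ for $1\le l\le L$. In particular, $\sum\alpha_l=\sum\beta_l<4k$.

By (9), $G_{tp}-vG_{tq}=M'\zeta$ with $|\zeta_j|\le1$. Define $\gamma_l=\beta_l-v\alpha_l$ for $l\le r$. Extend the lists by $S_{r+j}=P_j$ and $\gamma_{r+j}=-2\zeta_j$ for $1\le j\le k-1$. Then (10) gives

$$\sum_{l=1}^{r+k-1}\gamma_l\mathbf 1_{S_l}\ \text{ is a multiple of }\mathbf 1,\qquad\sum_{l=1}^{r+k-1}|\gamma_l|\le10k\le T/3. \tag{11}$$

*Step 3. Selecting main items.* We define a random set $R\subseteq\{1,\dots,k\}$. Draw the label $l$ with probability $|\gamma_l|/T$. In that case let $R=S_l$ if $\gamma_l>0$, and let $R$ be the complement of $S_l$ if $\gamma_l<0$. These cases have total probability $\epsilon\le\frac13$. By (11), their contribution to $E\mathbf 1_R$ is

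$$\frac1T\Big(\sum_l\gamma_l\mathbf 1_{S_l}+\sum_{\gamma_l<0}|\gamma_l|\,\mathbf 1\Big)=\kappa\mathbf 1$$

for some $\kappa$, and necessarily $0\le\kappa\le\epsilon$. In the remaining cases no label is drawn. We take $R=\{1,\dots,k\}$ with probability $v-\kappa$, and $R=\emptyset$ with probability $1-\epsilon-v+\kappa$. Both numbers are nonnegative, and now $E\mathbf 1_R=v\mathbf 1$.

For $l\le r$, let $\sigma_l$ be the sign of $\gamma_l$ when label $l$ is drawn, and 0 otherwise. By (8), there is a random $\omega\in\{0,\frac12,1\}$ such that

$$z(R)=\sum_{l=1}^r\sigma_lz(S_l)+\omega Z,\qquad E(T\sigma_l)=\gamma_l. \tag{12}$$

*Step 4. Making the weight constant.* Give main item $i$ the weight $Tz_i$. Add $2r+1$ purses from Lemma 3. Each purse has a unit, and the weight of a coin is its denomination times that unit. Let $\rho\in\{\lfloor v\mu\rfloor,\lceil v\mu\rceil\}$ be random with mean $v\mu$. The purses and payments are as follows.

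| Purse | Unit | Contents $s$ | Payment $\xi$ |
|---|---|---|---|
| one for each $l\le r$ | $z(S_l)$ | $\mu+\alpha_l$ | $\rho+\beta_l-T\sigma_l$ |
| one for each $l\le r$ | $Z-z(S_l)$ | $\mu$ | $\rho$ |
| one more | $Z$ | $\mu$ | $h-r\rho-T\omega$ |

By (10), the total weight of main items and coins is

$$HZ+\sum_{l=1}^r\alpha_lz(S_l)=tq.$$

By (12) and (10), the main items in $R$ together with the payments always weigh

$$hZ+\sum_{l=1}^r\beta_lz(S_l)=tp.$$

We check the hypotheses of Lemma 3. All contents lie in $[20T,21T]$. All payments are integers, and each is within $r+T\le2T$ of its mean. In the first two lines of the table, $E\xi=vs$ by (12) and the definition of $\gamma_l$. The main items also contribute, on average, the fraction $v$ of their weight. Since $tp=v\cdot tq$ and $Z>0$, subtraction gives $E\xi=vs$ for the last purse too.

Make the payments by Lemma 3. The coins paid and the main items in $R$ form a random set of constant weight that contains each item with probability $v$. The number of items is

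$$k+(2r+1)(7J+21)\le n+K\ln^2n$$

for $n\ge2$ and an absolute constant $K$. By Lemmas 2 and 1(i), $v\in V_m$ whenever $m\ge n+K\ln^2n$.

*Step 5. The rest of the interval.* Suppose that $\delta\le p/q<\frac13$ and $q\le\chi(n)$. Let $i=\lfloor q/p\rfloor-2$. Then $p/(q-ip)$ lies in $(\frac13,\frac12]$ and has denominator at most $q$. Applying $v\mapsto v/(1+v)$ to it $i$ times recovers $p/q$. By Lemma 1(ii), this raises the order of the game by $i\le1/\delta$. Fractions above $\frac23$ follow from $v\mapsto1-v$.

Finally take $n=m-\lceil K\ln^2m+1/\delta\rceil$. By (7), $\chi(n)\ge m^{m/2}2^{-(2+o(1))m}\ge Q_m$ for large $m$. ∎

Let $d_m(c)=1/c-v_m(c)$ be the amount by which (3) improves on $1/c$. We have seen that $d_m(1)=1/m$. Larger factors behave very differently.

**COROLLARY 2.** *Fix $c>1$ and let $m\to\infty$.*

(i) *Always, $0<d_m(c)\le m^{-(1/2-o(1))m}$.*

(ii) *If $c$ is rational, then $d_m(c)=m^{-(1/2+o(1))m}$.*

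(iii) *For almost every $c$, and for every algebraic irrational $c$, we have $d_m(c)=m^{-(1+o(1))m}$.*

**PROOF.** Write $\theta=1/c$ and $Q=Q_m$, and fix $\delta$ with $0<\delta<\theta<1-\delta$. For large $m$, the fraction $(\lceil\theta Q\rceil-1)/Q$ belongs to $V_m$. Thus $d_m(c)\le1/Q$, which proves (i).

If $\theta$ has denominator $s$, Lemma 1(iii) gives $d_m(c)\ge1/(s\,m^{m/2+1})$. This proves (ii).

The numbers in (iii) have the property that for each $\epsilon>0$ there is a $\kappa>0$ with

$$|\theta-p/q|\ge\kappa q^{-2-\epsilon}\quad\text{for all fractions }p/q. \tag{13}$$

This holds almost everywhere by the Borel–Cantelli lemma, and for algebraic irrationals by the theorem of Roth (1955). With Lemma 1(iii), it gives $d_m(c)\ge\kappa\,m^{-(m/2+1)(2+\epsilon)}$.

For the reverse inequality, take the two Farey fractions of order $Q$ adjacent to $\theta$, and call their denominators $q_0\le q_1$. They differ by $1/(q_0q_1)\le1/Q$, and $q_1>Q/2$. Applying (13) to the one with denominator $q_0$ gives $q_0^{1+\epsilon}\ge\kappa q_1$. The left neighbor belongs to $V_m$ for large $m$, so

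$$d_m(c)\le\frac1{q_0q_1}\le\frac2Q\Big(\frac2{\kappa Q}\Big)^{1/(1+\epsilon)}.$$

Since $\epsilon$ is arbitrary, (iii) follows. ∎

For integer factors we may also let $c$ grow with $m$. Each unit of $c$ then offsets one stock.

**COROLLARY 3.** *As $m\to\infty$, uniformly over integers $2\le c\le m$,*

$$d_m(c)=m^{-(m-c)/2+o(m)}.$$

**PROOF.** For the upper bound, let $n=m-c+2$. If $n$ is below a fixed constant, the bound $d_m(c)\le1$ suffices. Otherwise Theorem 2 gives an element $1/(2+\tau)$ of $V_n$ with $0<\tau\le6/Q_n$. By Lemma 1(ii), $1/(c+\tau)\in V_m$, and hence $d_m(c)\le6/Q_n$. Now use $n^n\ge m^ne^{-m}$.

For the lower bound, let $v=v_m(c)$. If $v=0$, then $d_m(c)\ge1/m$. Otherwise take $D$ and $x$ from Lemma 1(iii). The number $(1/v-c)|\det D|$ is a positive integer, so

$$d_m(c)=\frac vc\Big(\frac1v-c\Big)\ge\frac1{m^2|\det D|}. \tag{14}$$

Let $\eta=1/\ln m$, and call column $j$ heavy if $x_j\ge\eta$. Since $\sum x_j>c$ and $x_j\le1$, at least $c-\eta m$ columns are heavy. Since $Dx=\mathbf 1$, the heavy columns contain at most $m/\eta$ ones in all.

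Let $n_j$ be the number of ones in column $j$. From $n_j\le\eta^{-1}e^{\eta n_j}$, the product of the $n_j$ over heavy columns is at most $(e\ln m)^m$. The product over the other columns is at most $m^{m-c+\eta m}=e^mm^{m-c}$. Hadamard's inequality therefore gives

$$(\det D)^2\le\prod_jn_j\le(e^2\ln m)^m\,m^{m-c}.$$

Substitute this in (14). ∎

**REMARK 4.** Let $c=q/p$, in lowest terms, range over a fixed compact subinterval of $(1,\infty)$. By Corollary 1, the weak inequality (1) is best possible for $m$ stocks without side gambles exactly when $p/q\in V_m$. By Theorem 2 and Lemma 1(iii), the least such $m$ is $(2+o(1))\ln q/\ln\ln q$ as $q\to\infty$.

## 5. Example: A race of four horses.

The largest determinants of 0–1 matrices of orders $1,2,3,4$ are $1,1,2,3$. If a reduced fraction $p/q\in(0,1)$ belongs to $V_m$, then by Lemma 1 both $p$ and $q-p$ divide nonzero determinants of order at most $m$. For $m\le4$, all fractions meeting this condition arise from $V_1=\{0,1\}$ by Lemma 1(ii). Thus

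$$V_2=\{0,\tfrac12,1\},\qquad V_3=V_2\cup\{\tfrac13,\tfrac23\},\qquad V_4=V_3\cup\{\tfrac14,\tfrac25,\tfrac35,\tfrac34\}.$$

Suppose that we wish to keep the opponent from more than doubling our return. The log optimal portfolio can fail with probability arbitrarily close to $\frac12$, even with two stocks. The best guarantees for two, three and four stocks are $0$, $\frac13$ and $\frac25$.

A worst market of four stocks is the race with $\pi=(\frac25,\frac15,\frac15,\frac15)$. If $b_1\le\frac25$, the opponent puts everything on the favorite. If $b_1>\frac25$, then some two of the other horses together carry less than $\frac25$ of our capital, and he can more than double our stake on each. In either case he succeeds with probability at least $\frac25$.

The improvement soon becomes small. Hansen et al. (2013, Proposition 22) give $m\times m$ win–lose games of value $F_m/(2F_m-1)$, where $F_m$ is the $m$th Fibonacci number. By Lemma 1(ii), $d_{10}(2)\le1/218$.

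## 6. Conclusions.

Against an opponent confined to the market, a nonrandomized investor who fixes $c$ in advance can always reduce the probability of being beaten by more than that factor from $1/c$ to $v_m(c)$. In the worst market he can go no further. For fixed $c>1$ the gain vanishes faster than exponentially in the number of stocks, and in some markets it costs him the guarantee (1) at another factor. So the side gamble, which makes the Bell–Cover bound exactly sharp, is almost unnecessary for that purpose: a modest number of stocks can do nearly the same work.

Two questions remain. Our portfolio comes from a fixed point theorem, and we have no efficient way to compute it. We also do not know the analogue of (3) for an investor who may choose his portfolio at random but may not gamble with his total capital.
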